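# On the Benefit of Depth for Convex Class Boundaries in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rectifier units a classifier needs to enclose a convex class with little excess volume. For the Euclidean ball at fixed accuracy, depth saves only a factor polynomial in the dimension $d$. We show that a slight perturbation of the ball behaves very differently. We give an explicit smooth convex body, within a factor $1+O(d^{-3/5})$ of a ball, which a network with two hidden layers and $O(d^3/\epsilon^2)$ units encloses with relative volume error $\epsilon$. In contrast, if a single hidden layer network with at most $\exp(cd^{1/10})$ units encloses the body, then its decision region is at least $\exp(cd^{2/5})$ times too large. The order $d^{2/5}$ is optimal. The lower bound concerns only the decision region: the weights are arbitrary, no margin is assumed, and the region need not be convex.

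## 1. Introduction

One hidden layer suffices to approximate any continuous function on a compact set (Hornik et al., 1989), but a second layer can save exponentially many units (Eldan and Shamir, 2016; Daniely, 2017). Such results concern the values of a network. A classifier uses only its sign, and one class boundary is the zero set of many different functions. The hardness of one of these functions therefore says little about the boundary.

An, Bennamoun and Boussaid (2017) made this point and proposed to compare depths on convex boundaries. In their setting, the region $P_f=\{x:f(x)\le0\}$ must contain a convex body $K\subset\mathbb R^d$, and the error is the relative volume $|P_f\setminus K|/|K|$. For the ball with error $\epsilon$, they constructed a deep network with $O(d\log(d/\epsilon))$ units. Counting facets led them to a lower bound of order $d^{3/2}\epsilon^{-1/2}$ for one hidden layer.

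At fixed $\epsilon$ this gap is polynomial in $d$, and neither the example nor the method can give more. The ball is a sublevel set of a sum of $d$ univariate functions, and polynomially many units can generate the $(Cd/\epsilon)^{(d-1)/2}$ facets that suffice for any convex body. This leaves open whether depth ever brings a superpolynomial saving on a convex boundary at fixed accuracy. We prove that it does. Our contributions are the following.

i) **A hard boundary that is almost a sphere** (Sec. 3). The body is given by one explicit inequality. It contains a distribution that no test of product form can distinguish from the uniform distribution on a far larger set.

ii) **A lower bound method for arbitrary weights** (Sec. 4–5). A network with $m$ units in one hidden layer cannot separate two such distributions, even with error $\exp(-C\log^4(md))$. The network may be wrong, and arbitrarily large, on thin slabs.

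iii) **A superpolynomial depth separation for convex boundaries** (Sec. 5–6). One hidden layer needs $\exp(\Omega(d^{1/10}))$ units even when the permitted volume ratio is $\exp(cd^{2/5})$ (Theorem 12). Two hidden layers reach the ratio $1+\epsilon$ with polynomially many units (Theorem 13).

Section 2 reviews earlier work. Section 3 defines the body, and Section 4 collects three geometric lemmas. Sections 5 and 6 prove the lower and upper bounds, and Section 7 discusses what remains open.

## 2. Related Work

Eldan and Shamir (2016), Daniely (2017), Safran and Shamir (2017) and Safran, Reichman and Valiant (2025) separated one hidden layer from two in squared error. Safran (2026) separated all adjacent depths, using distributions of exponential radius. These bounds constrain function values. Indeed, Safran and Shamir show that the indicator of a ball is hard to approximate accurately, although its boundary is easy. Telgarsky (2016) obtained a separation in classification error, but his classes alternate exponentially often along a line, which a convex class cannot do. Our ripples follow the oscillating radial functions of Eldan and Shamir.

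Signs of shallow networks are also studied in circuit complexity. The classical exponential bounds restrict the output weights (Hajnal et al., 1993; Nisan, 1993) or the hidden weights (Forster et al., 2001). From this literature we take the notion of discrepancy, the use of an inner product kernel, and the decomposition of a comparison into equalities (Hansen and Podolskii, 2010). A version of Tomar (2026) reports a recent bound of $2^{\Omega(n^{1/12})}$ for unrestricted depth-two threshold circuits that approximate the inner product of $n$-bit strings; see also arXiv:2612.21418 and arXiv:2612.35214. Those results concern Boolean inputs, and we do not use them. Our argument exploits the continuity of the input space and gives $2^{\Omega(n^{1/3})}$ for blocks of dimension $n$.

The closest work is An et al. (2017), whose problem and error measure we adopt. Counting arguments show that some convex bodies need exponentially many units, but such bodies are hard at every depth. We know of no earlier superpolynomial lower bound, at fixed volume error, for a convex class that a small deep network can represent.

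## 3. A Nearly Spherical Class Boundary

We first define the body and bound its volume. We then construct the distribution inside it on which the lower bound rests.

Let $\sigma(z)=\max(0,z)$, and let $\mathcal{SHL}(d,m)$ be the set of functions
$$f(x)=\ell(x)+\sum_{i=1}^m a_i\,\sigma(w_i^Tx+b_i),\qquad x\in\mathbb R^d,$$
where $\ell$ is affine and all parameters are arbitrary reals. We write $|S|$ for volume, $B(r)$ for the centred ball of radius $r$, and $\gamma$ for the standard Gaussian measure.

### 3.1 The Body

Let $d$ be sufficiently large, let $n$ be an integer with
$$(\log d)^4\le n\le d^{3/10},$$
and put $k=\lfloor d/(2n)\rfloor$. Split $x$ into blocks $x_1,\dots,x_{2k}\in\mathbb R^n$ and a block $x_0$ of leftover coordinates. Define
$$W(x)=\frac1{4n}\sum_{j=1}^{2k}\Big(\cos\big(2\sqrt n\,\|x_j\|\big)+\frac18\Big),\qquad \Phi(x)=\|x\|^2+W(x),$$
$$K=\{x:\Phi(x)\le d\}.\tag{1}$$

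**Lemma 1.** Let $S$ be chi-squared with $n$ degrees of freedom. As $n\to\infty$, both $\mathbb E\cos(2\sqrt{nS})$ and $\mathbb E\cos(S+n)$ tend to $0$, while
$$\mathbb E\big[\cos(2\sqrt{nS})\cos(S+n)\big]\ge 5/16-o(1).$$

**Proof**: We have $|\mathbb Ee^{\mathrm i\xi S}|=(1+4\xi^2)^{-n/4}$. Together with the central limit theorem, this shows that the pair $\big((S-n)/\sqrt{2n},\ (S+n)\bmod 2\pi\big)$ converges in law to $(Z,\Theta)$, where $Z$ is standard normal and $\Theta$ is uniform and independent of $Z$.

Since $2\sqrt{nS}=S+n-(\sqrt S-\sqrt n)^2$, the angle $2\sqrt{nS}$ converges jointly to $\Theta-Z^2/2$. The first two expectations thus tend to $0$. The third tends to $\frac12\mathbb E\cos(Z^2/2)\ge\frac12(1-\mathbb EZ^4/8)=5/16$. ∎

**Proposition 2.** The Hessian of $\Phi$ lies between $I$ and $3I$, so $K$ is a smooth convex body. Moreover,
$$B\big(\sqrt{d(1-n^{-2})}\big)\subset K\subset B\big(\sqrt{d(1+n^{-2})}\big),\qquad |K|\le(2\pi e)^{d/2}e^{-k/(50n)}.$$

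**Proof**: On block $j\ge1$, with $z=2\sqrt n\|x_j\|$, the Hessian has eigenvalues $2-\cos z$ and $2-(\sin z)/z$. The inclusions follow from $|W|\le d/n^2$. Finally,
$$|K|\le e^{d/2}\int e^{-\Phi/2}\,dx=(2\pi e)^{d/2}\int e^{-W/2}\,d\gamma.$$
The last integral is a product of $2k$ equal factors. By Lemma 1, each is $1-\frac{1+o(1)}{64n}\le e^{-1/(100n)}$. ∎

### 3.2 A Distribution Hidden in the Body

Make the orthogonal change of coordinates
$$u_j=\frac{x_{2j-1}+x_{2j}}{\sqrt2},\quad v_j=\frac{x_{2j-1}-x_{2j}}{\sqrt2},\quad u=(x_0,u_1,\dots,u_k),\quad v=(v_1,\dots,v_k).$$
Let $d_1,d_2$ be the dimensions of $u,v$, and let $\mu$ be the uniform probability measure on
$$D_0=\{\|u\|^2\le d_1\}\times\{\|v\|^2\le d_2\}\subset B(\sqrt d).$$
Stirling's formula gives $|D_0|\ge(2\pi e)^{d/2}/(2d)$. Hence
$$|K|\le2d\,e^{-k/(50n)}|D_0|.\tag{2}$$

A *rectangle* is a set $\{u\in U,\ v\in V\}$ with $U,V$ measurable. The *discrepancy* of a nonnegative measure $\nu$ on $D_0$ is the supremum of $|\mu(D)-\nu(D)|$ over all rectangles $D$.

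**Proposition 3.** There is a measure $\nu$ on $D_0$, of discrepancy at most $2^{-n/4}$, such that $x+B(1/d)\subset K$ for $\nu$-almost every $x$.

**Proof**: We use a Riesz product:
$$\Pi(x)=\prod_{j=1}^k\big(1-\cos(\|x_{2j-1}\|^2+n)\big),\qquad d\nu=\Pi\,\mathbf 1[W\le-1]\,d\mu.$$
Then $\Phi\le d-1$ holds $\nu$-almost everywhere. Since $\|\nabla\Phi(x)\|\le3\|x\|$, the inclusion follows.

Let $T$ be the operator with kernel $e^{\mathrm iyz}$ on $L^2$ of the one-dimensional Gaussian measure. The kernel of $T^*T$ is $e^{-(z-z')^2/2}$, whose squared Hilbert–Schmidt norm is $5^{-1/2}$. So $\|T\|\le5^{-1/8}$. Now
$$\|x_{2j-1}\|^2=\tfrac12\|u_j\|^2+\tfrac12\|v_j\|^2+u_j^Tv_j.$$
Each cosine in $\Pi$, viewed as a kernel in $(u_j,v_j)$, therefore has operator norm at most $5^{-n/8}$. Expanding the tensor product, the kernel $\Pi-1$ has norm at most $(1+5^{-n/8})^k-1\le2k\,5^{-n/8}$. The density $d\mu/d\gamma$ is a function of $u$ times a function of $v$, and is at most $2d$. Thus $\Pi\,d\mu$ has discrepancy at most $4dk\,5^{-n/8}$.

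It remains to bound the mass removed by the cutoff. The measure $\Pi\,d\gamma$ has mass at most $2$, and after normalisation its blocks are independent. By Lemma 1, the mean of $4nW$ is then at most $k(-\frac5{16}+\frac14+o(1))\le-k/20$. As $4n\le k/40$, Hoeffding's inequality gives
$$\int\Pi\,\mathbf 1[W>-1]\,d\mu\le4d\,e^{-\Omega(k)}.$$
The two errors add up to at most $2^{-n/4}$, because $k\ge n^2$ and $n\ge(\log d)^4$. ∎

## 4. Halfspaces and Slabs in a Product of Convex Bodies

In this section and in Theorem 7, $D_0=U_0\times V_0\subset\mathbb R^d$ is any product of two origin-symmetric convex bodies, and $\mu$ is its uniform probability measure. We fix a sufficiently large integer $q$, put $M=2^q$, and assume $d\le M$. For an affine function $\ell$ we write $\|\ell\|_\infty=\max_{D_0}|\ell|$.

**Lemma 4.** If $\ell\ne0$ is affine, then $\mu(|\ell|\le\epsilon\|\ell\|_\infty)\le4d\epsilon$. This also holds with any convex body in place of $D_0$.

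**Proof**: We may assume that $\epsilon\le1/2$ and that the set is nonempty. The range of $\ell$ then has length $r\ge\|\ell\|_\infty/2$. The body contains the two cones joining any level set of $\ell$ to a maximiser and a minimiser. So the density of $\ell$ is at most $d/r$. ∎

The next lemma passes from rectangles to polyhedra with few facets.

**Lemma 5.** Let $\nu$ have discrepancy at most $2^{-L}$, where $L$ is a positive integer, and put $\lambda=(4(L+1)^r+r)2^{-L}$. If $Q\subset D_0$ is the intersection of a rectangle with at most $r$ open or closed halfspaces, then $|\mu(Q)-\nu(Q)|\le\lambda$. If at most $r-1$ halfspaces are used and $\ell$ is affine, then
$$\Big|\int_Q\ell\,d(\mu-\nu)\Big|\le2\lambda\sup_Q|\ell|.$$

**Proof**: A halfspace compares an affine function $g(u)$ with an affine function $g'(v)$. If $g$ is constant, the halfspace is a rectangle. Otherwise, cut $\mathbb R$ into $2^L$ consecutive intervals that are equally likely for $g(u)$. Let $i(u)$ and $i'(v)$ index the intervals containing $g(u)$ and $g'(v)$. The halfspace lies between $\{i>i'\}$ and $\{i\ge i'\}$, and these differ by $2^{-L}$ in $\mu$-measure.

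Split according to the first binary digit at which $i$ and $i'$ differ. Each of the two sets becomes a disjoint union of at most $L+1$ sets of the form $\{\chi(u)=\chi'(v)\}$, where $\chi,\chi'$ take finitely many values. This form is preserved by intersections and includes rectangles. The indicator of such a set is $\mathbb E[\xi_{\chi(u)}\xi_{\chi'(v)}]$ for independent random signs $\xi$, so $\mu$ and $\nu$ differ on it by at most $4\cdot2^{-L}$.

Sandwiching $Q$ gives the first claim. The second follows by integrating over the sets $Q\cap\{\pm\ell>z\}$, $z>0$. ∎

Call a rectangle $D=U\times V\subset D_0$ *symmetric* if $U$ and $V$ are convex and origin-symmetric. The last lemma says that a few slabs either leave a noticeable part of $D$ uncovered, or cover all of it once they are widened and $D$ is trimmed. Put $\zeta=M^{-13q}$.

**Lemma 6.** Let $D$ be a symmetric rectangle with $\mu(D)\ge1/2$. Let $\ell_1,\dots,\ell_r$ be affine functions and $I_1,\dots,I_r$ compact intervals of positive length, with $r\le q+1$. Let $I_j^+$ be $I_j$ extended by $M^{-3}|I_j|$ at both ends. Then one of the following holds.

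(a) $\mu\{x\in D:\ell_j(x)\notin I_j\text{ for all }j\}\ge\zeta$.

(b) There is a symmetric rectangle $D'\subset D$ with $\mu(D\setminus D')\le1/(2M)$, such that every $x\in D'$ has $\ell_j(x)\in I_j^+$ for some $j$.

**Proof**: The claim is trivial if all $\ell_j$ are constant. Otherwise let $\pi$ be the orthogonal projection onto the span of their gradients, and let $\varphi$ be the density of the image of $\mu|_D$. It is even, and $\varphi^{1/d}$ is concave on $\pi D$ by the Brunn–Minkowski inequality.

Put $\eta=M^{-6}$ and $E=\{\varphi\ge\eta/|\pi D|\}$, a symmetric convex set. On $d^{-1}\pi D$ we have $\varphi\ge\varphi(0)/4\ge1/(8|\pi D|)$, so $E\supset d^{-1}\pi D$. The mass outside $E$ is at most $\eta$. Since $\varphi$ decreases along rays, the mass outside $E'=(1-M^{-7})E$ is at most $2\eta$.

*Suppose some $z\in E'$ has $\ell_j(z)\notin I_j^+$ for all $j$.* Start with $N=z+M^{-7}E\subset E$. Whenever a slab $\{\ell_j\in I_j\}$ covers at least a fraction $1/(2r)$ of $N$, replace $N$ by
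$$N\cap\{|\ell_j-\ell_j(z)|\le M^{-3}|I_j|\}.$$
The new set misses that slab and is still convex and symmetric about $z$. The distribution of $\ell_j$ on $N$ is symmetric and unimodal, so at least a fraction $M^{-3}/(2r)\ge M^{-4}$ of the volume is kept. After at most $r$ steps, the slabs cover at most half of $N$. The measure in (a) is therefore at least $\frac12M^{-4r}M^{-7r}d^{-r}\eta\ge\zeta$.

*Suppose there is no such $z$.* The set where $\ell_j\notin I_j^+$ for all $j$ is a union of at most $2M$ open convex sets disjoint from $E'$. By separation, the preimage of each lies in a halfspace $\{g(u)+g'(v)>\tau\}$, with $g,g'$ linear, that meets $D$ in measure at most $2\eta$.

Assume without loss of generality that $g\ne0$. Choose $\tau'$ so that $\{u\in U:g>\tau'\}$ has relative volume $\sqrt{2\eta}$ in $U_0$. Then $\{v\in V:g'>\tau-\tau'\}$ has relative volume at most $\sqrt{2\eta}$ in $V_0$. Delete these two sets and their reflections from $U$ and $V$. What remains misses the halfspace. Doing this for every halfspace costs at most $8M\sqrt{2\eta}\le1/(2M)$, which gives (b). ∎

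## 5. A Lower Bound for Single Hidden Layer Rectifier Networks

We will perturb the input along one extra direction, with coordinate $t$. For fixed $x$, each unit then has a kink at a position $t=s_i(x)$, where $s_i$ is affine. The core of the lower bound is the following statement.

**Theorem 7.** There is an absolute constant $C$ such that the following holds for all large $q$. Let $\nu$ have discrepancy at most $2^{-Cq^3}$, and let
$$F(x,t)=\ell(x,t)+\sum_{i=1}^ma_i\,\sigma(t-s_i(x)),$$
where $\ell$ and the $s_i$ are affine, $m<M$ and $\|s_i\|_\infty\le M$. Suppose that, for $\nu$-almost every $x$, $F(x,t)\le0$ for all $|t|\le2$. Then
$$\delta:=\int_{-2}^2\mu\{x:F(x,t)\le0\}\,dt\ \ge\ 2^{-Cq^4}.$$

If the coefficients were comparable to the typical values of $F$, it would suffice to compare its averages under $\mu$ and $\nu$. However, nearly coincident kinks can produce spikes at every scale, and these may dominate any average. We therefore cover the kinks by slabs and replace $F$ by a simpler function $G$ outside them (Section 5.1). Discrepancy shows that the values of $G$ are far smaller than its coefficients (Section 5.2). On the other hand, the coefficients can be recovered from those values (Section 5.3), which forces $G=0$.

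Put
$$h=\frac1{3M},\qquad\Gamma=M^{14q},\qquad\Lambda=2^{C_1q^3},\qquad\theta_j=\Lambda^{2(j-q)}\quad(0\le j\le q),$$
where the integer $C_1$ will be fixed at the end, and take $C=3C_1$. Constants in $O(\cdot)$ are absolute and independent of $C_1$, provided $q$ is large in terms of $C_1$. We assume for contradiction that $\delta<2^{-Cq^4}$, so that
$$\delta\le\theta_0/\Lambda.\tag{3}$$
Lemma 5 applies with $r=q+4$ and $\lambda\le1/\Lambda$.

### 5.1 Covering the Kinks by Slabs

A *slab system* consists of:

- a set $\mathcal I\subset\{1,\dots,m\}$;
- a level $j(i)\in\{0,\dots,q-1\}$ for each $i\in\mathcal I$;
- a number $\omega\in[1,2)$;
- a symmetric rectangle $D$ with $\mu(D)\ge1/2$.

Write $\theta(i)=\theta_{j(i)}$. *Slab $i$* is the set $\{|t-s_i(x)|\le\omega\theta(i)\}$, and $s_i$ is its *centre*. The *free set* $\Omega$ consists of the points with $x\in D$ and $|t|<3-\omega$ that lie in no slab.

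Slab $i$ is *near* an affine function $p$ if $\|p-s_i\|_\infty\le\Lambda\theta(i)$. It is *exposed* at $x\in D$ if
$$|s_i(x)|<3-\omega-h\quad\text{and}\quad|s_i(x)-s_{i'}(x)|>(\omega+h)\theta(i')$$
for every slab $i'$ of higher level that is near $s_i$.

**Lemma 8.** There is a slab system with the following properties.

(a) Distinct slabs of level $j$ satisfy $\|s_i-s_{i'}\|_\infty>2\Lambda\theta_j$. In particular, at most one slab of each level is near any given $p$.

(b) For some numbers $\alpha_i$ and affine functions $\beta_i$, the function $F$ agrees on $\Omega$ with
$$G(x,t)=\alpha_0t+\beta_0(x)+\sum_{i\in\mathcal I}\big(\alpha_i(t-s_i(x))+\beta_i(x)\big)\mathbf 1[t>s_i(x)].$$

(c) Every slab is exposed on a set of measure at least $\zeta$.

**Proof**: We first group the $s_i$, starting from singletons. At stage $j$, each active group has at least $2^j$ members, all within $\theta_j$ of one member, its centre. Take a maximal matching among the pairs of active groups whose centres are within $2\Lambda\theta_j$. The unmatched groups become the slabs of level $j$. Each matched pair merges, keeps one of its centres and stays active, which is allowed since $(2\Lambda+1)\theta_j\le\theta_{j+1}$. As $m<2^q$, no group reaches stage $q$.

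Maximality gives (a). Take $\omega=1$ and $D=D_0$. On $\Omega$, the sign of $t-s_i(x)$ is the same for all members of a group, which gives (b).

Suppose a slab $i$ violates (c). Apply Lemma 6 to the conditions defining exposure. The condition on $|s_i|$ excludes two intervals of length $M$, and there are at most $q-1$ others. Alternative (b) of that lemma must hold. So at every $x\in D'$ we have
$$|s_i(x)|\ge3-\omega-2h\quad\text{or}\quad|s_i(x)-s_{i'}(x)|\le(\omega+2h)\theta(i')\tag{4}$$
for some higher slab $i'$ near $s_i$. Replace $D$ by $D'$ and $\omega$ by $\omega+3h$, and delete slab $i$. We check that property (b) survives.

If no higher slab is near $s_i$, the first case of (4) holds throughout the convex set $D'$, so $s_i$ has constant sign there. The deleted slab lies outside the new range of $t$. Its term is affine on the new free set and can be added to $\alpha_0t+\beta_0$.

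Otherwise, let $i_1$ have the lowest level among the higher slabs near $s_i$. Let $J(x)$ be the smallest interval containing $s_{i_1}(x)$ and the fibre of the deleted slab over $x$.

- If (4) holds with $i'=i_1$, then $J(x)$ lies in the widened slab $i_1$, since $2\theta(i)\le h\theta(i_1)$.
- In the other cases, we use that $J(x)$ lies within $\Lambda\theta(i_1)$ of $s_i(x)$. This distance is at most $h$, and at most $h\theta(i')$ when $i'$ has higher level than $i_1$. So $J(x)$ lies outside the new range or in the widened slab $i'$.

The new free set is thus contained in the old one, and on it $\mathbf 1[t>s_i]=\mathbf 1[t>s_{i_1}]$. The term of $i$ can be added to the term of $i_1$.

There are fewer than $M$ deletions. Hence $\omega<2$ and $\mu(D)\ge1/2$ throughout, and (c) holds when the process stops. ∎

Fix such a system. By (a), (c) and the definition of nearness, distinct slabs satisfy
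$$\|s_i-s_{i'}\|_\infty>\max(\theta(i),\theta(i')).\tag{5}$$

### 5.2 The Network Is Small on the Free Set

The size of the coefficients must allow for cancellation between nearby kinks. For nonempty $Z\subset\mathcal I$, let $\alpha(Z)=\sum_{i\in Z}\alpha_i$. Let $\operatorname{sep}(Z)$ be the least of $1$ and the distances $\|s_i-s_{i'}\|_\infty$ with $i\in Z$ and $i'\in\mathcal I\setminus Z$. Define $H$ as the largest of the numbers
$$|\alpha_0|,\qquad\|\beta_0\|_\infty,\qquad\|\beta_i\|_\infty\ \ (i\in\mathcal I),\qquad|\alpha(Z)|\operatorname{sep}(Z)\ \ (\emptyset\ne Z\subset\mathcal I).$$

**Lemma 9.** Suppose $|\alpha(Z')|\operatorname{sep}(Z')\le A$ for all nonempty $Z'\subset Z$. Let $R\ge1$, and let the numbers $\phi_i$, $i\in Z$, satisfy $|\phi_i-\phi_{i'}|\le\|s_i-s_{i'}\|_\infty$ and $|\phi_i|\le R\operatorname{sep}(Z)$. Then $|\sum_{i\in Z}\alpha_i\phi_i|\le2MRA$.

**Proof**: Sort the $\phi_i$ and sum by parts. This gives the term $(\min\phi_i)\alpha(Z)$ and, for each increment $g$, a term $g\,\alpha(Z')$, where $Z'$ is the set of indices above that increment. We have $\operatorname{sep}(Z')\ge\min(g,\operatorname{sep}(Z))\ge g/(2R)$. So each term is at most $2RA$ in modulus. ∎

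Taking $Z=\mathcal I$ and $\phi_i=\sigma(t-s_i(x))$ gives
$$|G|\le M^{O(1)}H\quad\text{on }D_0\times[-2,2].\tag{6}$$

**Lemma 10.** For every affine function $p$ and every $\rho\ge\theta_0$,
$$\int\!\!\int_{|t-p(x)|\le\rho}\mathbf 1_\Omega|G|\,dt\,d\mu\le M^{O(1)}\rho H/\Lambda.$$

**Proof**: Write $G_p(x)=G(x,p(x))$. Let $Q_p$ be the set of $x\in D$ such that $|p(x)|<3-\omega$ and $(x,p(x))$ lies in no slab near $p$. By Lemma 8(a), $Q_p$ is a disjoint union of at most $M$ sets, each cut out of $D$ by at most $q+2$ halfspaces.

Put $\phi(s)=\frac\Lambda{2M}\int_{Q_p}\sigma(p-s)\,d(\mu-\nu)$. Lemma 5 gives $|\phi(s_i)|\le M+2$. It also gives $|\phi(s)-\phi(s')|\le\|s-s'\|_\infty$, because
$$\sigma(p-s)-\sigma(p-s')=\int_0^1(s'-s)\,\mathbf 1[p>s'+z(s-s')]\,dz.$$
Apply Lemma 9 to the terms $\alpha_i\sigma(p-s_i)$ of $G_p$, and Lemma 5 directly to the other terms. We obtain
$$\Big|\int_{Q_p}G_p\,d(\mu-\nu)\Big|\le M^{O(1)}H/\Lambda.\tag{7}$$

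Let $X_p$ be the set of $x$ for which $(x,p(x))$ lies in a slab that is not near $p$. Its measure is at most $M^{O(1)}/\Lambda$ under $\mu$, by Lemma 4. The same holds under $\nu$, by Lemma 5 applied to each slab. On $Q_p\setminus X_p$ we have $G_p(x)=F(x,p(x))$. Define
$$e(p)=\mu\{x:|p(x)|\le2,\ F(x,p(x))\le0\}.$$
By (6) and the sign hypothesis on $F$,
$$\int_{Q_p}G_p\,d\nu\le M^{O(1)}H/\Lambda,\qquad\int_{Q_p}\sigma(-G_p)\,d\mu\le M^{O(1)}H\big(1/\Lambda+e(p)\big).$$
Since $|G_p|=G_p+2\sigma(-G_p)$, these bounds and (7) give
$$\int_{Q_p}|G_p|\,d\mu\le M^{O(1)}H\big(1/\Lambda+e(p)\big).$$
Replace $p$ by $p+\tau$ and integrate over $|\tau|\le\rho$. The claim follows, because $(x,p(x)+\tau)\in\Omega$ implies $x\in Q_{p+\tau}$, and $\int e(p+\tau)\,d\tau=\delta\le\rho/\Lambda$ by (3). ∎

### 5.3 Recovering the Coefficients

**Lemma 11.** If $C_1$ is a sufficiently large absolute constant, then $H=0$.

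**Proof**: Suppose $H>0$, and put $\kappa=\Lambda^{-1/2}$. Call $x\in D$ *typical* if both of the following hold.

(T1) $\int_{|t-p(x)|\le\rho}\mathbf 1_\Omega|G|\,dt\le\rho\kappa H$ for every $p\in\{0\}\cup\{s_i:i\in\mathcal I\}$ and every $\rho\in[\theta_0,1]$.

(T2) $|g(x)|\ge\|g\|_\infty/\Gamma$ for each of the functions $g=s_i-s_{i'}$, $\beta_i$ and $\beta_0$.

Lemma 10 and Markov's inequality, applied at dyadic $\rho$, show that (T1) fails on measure at most $M^{O(1)}\kappa$. By Lemma 4, (T2) fails on measure at most $4M^3/\Gamma$. The total is less than $\zeta$.

So each slab $i$ is exposed at some typical point $x$, which we call a *witness* for $i$. In the fibre over a witness, the distance from $s_i(x)$ is
$$\begin{cases}\ge h&\text{to the ends }\pm(3-\omega),\\ \ge h\theta(i')&\text{to each slab }i'\text{ of higher level},\\ \ge10\theta(i)&\text{to each other slab of the same level.}\end{cases}\tag{8}$$
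For the ends and the near slabs, this is exposure. For the other slabs it follows from (T2), since $\Lambda/\Gamma\ge12$.

We will use (T1) in the following form.

(∗) *Let $x,p,\rho$ be as in (T1), and let $R\ge1$. Suppose the window $|t-p(x)|\le\rho$ contains a free interval of length at least $\rho/R$. Then the affine function that equals $G(x,\cdot)$ on this interval has slope at most $4R^2\kappa H/\rho$ in modulus, and is bounded by $9R^2\kappa H$ on the window.*

Indeed, the $L^1$ norm of an affine function on an interval $J$ is at least $|J|^2/4$ times its slope, and at least $|J|$ times its value at the midpoint.

Let $H_j$ be the largest of the numbers $\|\beta_i\|_\infty$ and $|\alpha(Z)|\operatorname{sep}(Z)$, where $i$ and all members of $Z$ have level at most $j$. An empty maximum is $0$, so $H_{-1}=0$. We claim that
$$H_j\le\Gamma^{O(1)}(H_{j-1}+\kappa H).\tag{9}$$

*Step 1: a single slab $i$ of level $j$.* Work over a witness $x$, in the window $|t-s_i(x)|\le4\theta_j$. By (8), the window lies between the ends, and any other slab meeting it has lower level. Those slabs have total length at most $\theta_j$. So the window contains a free interval of length at least $\theta_j/M$ on each side of slab $i$.

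Let $Z$ be the set of other slabs whose centres lie between these two intervals. The difference of the two affine pieces of $G(x,\cdot)$ is
$$\alpha_i(t-s_i(x))+\beta_i(x)+\sum_{i'\in Z}\big(\alpha_{i'}(t-s_{i'}(x))+\beta_{i'}(x)\big).$$
By (∗), it is bounded by $M^{O(1)}\kappa H$ on the window.

If $Z$ is nonempty, the two free intervals and (5) show that $\operatorname{sep}(Z)\ge\theta_j/M$. Lemma 9, with $R=8M$, then bounds the sum over $Z$ by $M^{O(1)}H_{j-1}$. Evaluating at $t=s_i(x)$ and $t=s_i(x)+\theta_j$, and using (T2), we get
$$|\alpha_i|\theta_j+\|\beta_i\|_\infty\le\Gamma^{O(1)}(H_{j-1}+\kappa H).\tag{10}$$

In the next two steps, $Z$ is any nonempty set of slabs of level at most $j$, and $\Delta=\operatorname{sep}(Z)$.

*Step 2: the case $\Delta<\Gamma^4\theta_j$.* Let $Z'$ consist of the members of $Z$ of level below $j$. If it is nonempty, (5) gives $\operatorname{sep}(Z')\ge\min(\Delta,\theta_j)\ge\Delta/\Gamma^4$. Hence $|\alpha(Z')|\Delta\le\Gamma^4H_{j-1}$. The members of level $j$ are controlled by (10). So $|\alpha(Z)|\Delta$ obeys the bound in (9).

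*Step 3: the case $\Delta\ge\Gamma^4\theta_j$.* Put $\rho=\Delta/\Gamma^2$. Join two members of $Z$ when their centres are within $\rho$ in $\|\cdot\|_\infty$, and let $Y$ be a connected component. It has diameter at most $M\rho$, and its distance from every other centre exceeds $\rho$. Take a witness $x$ for some $i\in Y$, and consider the window $|t-s_i(x)|\le2M\rho$.

This window lies between the ends, by (8). It also meets no slab $i'\notin Z$:

- If $\theta(i')\le\Delta/(4\Gamma)$, then (T2) puts that slab at distance at least $\Delta/(2\Gamma)$ from $s_i(x)$.
- Otherwise $i'$ has level above $j$, and (8) gives distance at least $h\Delta/(4\Gamma)$.

Both distances exceed $2M\rho$.

Put $r=\rho/(2\Gamma)$, and form the union of the open intervals of radius $r$ around the points $s_{i'}(x)$, $i'\in Y$. It lies in the window. By (T2), each centre outside $Y$ is at distance at least $r$ from it. The slabs of $Z$ have half-length less than $r/2$. So every component of the union begins and ends with a free interval of length $r/2$.

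The slopes of $G(x,\cdot)$ on those two intervals differ by the sum of the $\alpha_{i'}$ over the centres in the component. Apply (∗) with $R=8M\Gamma$, and sum over the components and then over $Y$. This gives $|\alpha(Z)|\Delta\le\Gamma^{O(1)}\kappa H$ and completes the proof of (9).

*Step 4: the affine part.* Over any typical $x$, the window $[-1,1]$ contains a free interval of length at least $1/M$. On it, $|G|\le M^{O(1)}\kappa H$ by (∗). By Lemma 9, the sum over $\mathcal I$ in $G$ is bounded by $M^{O(1)}H_{q-1}$. Hence $|\alpha_0|$ and $|\beta_0(x)|$ are at most $M^{O(1)}(H_{q-1}+\kappa H)$, and $\|\beta_0\|_\infty\le\Gamma|\beta_0(x)|$ by (T2).

Iterating (9) now yields
$$H\le\Gamma^{O(q)}\kappa H=2^{O(q^3)-C_1q^3/2}H.$$
This is impossible when $C_1$ is large. ∎

**Proof of Theorem 7**: By Lemma 11, $G=0$. So $F$ vanishes on $\Omega$, which has $(\mu\times dt)$-measure at least $1/2$. This contradicts (3). ∎

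### 5.4 The Required Number of Units

We return to the body of Section 3 and state the main result.

**Theorem 12.** There is an absolute constant $c>0$ such that the following holds for all large $d$ and all $(\log d)^4\le n\le d^{3/10}$. Let $K$ be the body (1). If $f\in\mathcal{SHL}(d,m)$, $m\le\exp(cn^{1/3})$ and $K\subset P_f$, then
$$|P_f|\ge\exp\Big(\frac d{200n^2}\Big)|K|.$$

**Proof**: Fix $c_1>0$ with $Cc_1^3\le1/4$ and $Cc_1^4\le1/400$. Put $q=\lfloor c_1n^{1/3}\rfloor$, and choose $c$ so that $m\le2^{q/2}$. Note that $q/\log d\to\infty$. Let $D_0,\mu,\nu$ be as in Section 3.2. The discrepancy of $\nu$ is at most $2^{-n/4}\le2^{-Cq^3}$.

We may assume that all $w_i\ne0$. Apply Lemma 4 on $B(1/(2d))$ with $\epsilon=1/(8dm)$. A union bound gives a vector $y$ in this ball with $|w_i^Ty|\ge\|w_i\|/(16d^2m)$ for every $i$. Put
$$F(x,t)=f(x+ty),\qquad s_i(x)=-\frac{w_i^Tx+b_i}{w_i^Ty}.$$
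Up to an affine function, unit $i$ is a multiple of $\sigma(t-s_i(x))$. If $s_i$ takes no value in $[-2,2]$ on $D_0$, this unit is affine on $D_0\times[-2,2]$ and can be moved into the affine term. Otherwise $\|s_i\|_\infty\le2+32d^{5/2}m\le2^q$.

Proposition 3 and $K\subset P_f$ give the sign hypothesis of Theorem 7. Therefore
$$\frac{4|P_f|}{|D_0|}\ge\delta\ge2^{-Cq^4}\ge2^{-d/(400n^2)},$$
where the last step uses $n^{4/3}\le d/n^2$. Combining this with (2), and noting that $k/(50n)=(1-o(1))\,d/(100n^2)$, proves the theorem. ∎

## 6. The Power of a Second Hidden Layer

We now construct a small network for the same body and compare the two depths.

### 6.1 The Construction

We use a classical embedding theorem (Figiel, Lindenstrauss and Milman, 1977; Gordon, 1985). For $0<\eta<1$, there is a function $N$ on $\mathbb R^r$ that is a sum of $O(r/\eta^2)$ absolute values of linear forms and satisfies $(1-\eta)\|z\|\le N(z)\le\|z\|$.

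**Theorem 13.** For $0<\epsilon\le1$, there is a rectifier network $f$ with two hidden layers and $O(d^3/\epsilon^2)$ units such that $P_f$ is a convex polytope, $K\subset P_f$ and $|P_f\setminus K|\le\epsilon|K|$.

**Proof**: Write $\Phi(x)=\sum_{j=0}^{2k}\psi_j(\|x_j\|)$. Each $\psi_j$ is nonnegative, nondecreasing and convex on $[0,\infty)$, with $\psi_j''\le3$.

Let $\tilde\psi_j$ be the maximum of the tangents to $\psi_j$ at the points of a grid on $[0,2\sqrt d]$ with mesh at most $\sqrt{\epsilon/d}$. It needs $O(d/\sqrt\epsilon)$ units. On this interval, the $2k+1$ errors $\psi_j-\tilde\psi_j$ add up to at most $\epsilon/10$. Let $N_j$ approximate the norm of block $j$ with $\eta=\epsilon/(5d)$, and put
$$f(x)=\sum_j\tilde\psi_j(N_j(x_j))-d.$$
This network has the stated size and is convex. Since $f\le\Phi-d$, we have $K\subset P_f$.

If $f(x)\le0$, then every $N_j(x_j)\le2\sqrt d$, and so $\Phi((1-\eta)x)\le d+\epsilon/10$. Convexity and $\Phi(0)\le d/2$ then give $\Phi((1-\eta)^2x)\le d$. Hence $|P_f|\le(1-\eta)^{-2d}|K|\le(1+\epsilon)|K|$. ∎

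### 6.2 Comparison of the Two Depths

Take $n=\lfloor d^{3/10}\rfloor$ and a fixed $\epsilon$. The body $K$ is then within a factor $1+O(d^{-3/5})$ of a ball. Two hidden layers reach error $\epsilon$ with $O(d^3)$ units, while one hidden layer needs $\exp(\Omega(d^{1/10}))$.

The lower bound passes to the polytope of Theorem 13, with a loss of a factor $2$ in the volume ratio. So it also holds for a convex class that a small network with two hidden layers represents exactly.

The volume ratio in Theorem 12 is optimal up to the constant $200$. Replacing each squared coordinate by a maximum of tangents shows that one hidden layer with $O(d^2)$ units encloses a ball with volume ratio at most $2$. Applied to the outer ball of Proposition 2, this encloses $K$ with ratio at most $\exp(2d/n^2)$. Thus, going from $O(d^2)$ to $\exp(cn^{1/3})$ units in one hidden layer reduces the logarithm of the ratio by at most a constant factor.

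## 7. Concluding Remarks

Convexity, smoothness and closeness to a sphere do not make a class boundary accessible to one hidden layer. The body (1) is invariant under independent rotations of its blocks. A second hidden layer exploits this symmetry by computing the block norms first, and no choice of weights lets a single layer of polynomial width do the same job.

Two questions remain. First, our bound is exponential in $d^{1/10}$, and we do not know whether a convex class with a small deep network can require $2^{\Omega(d)}$ units in one hidden layer. Second, the proof uses the requirement $K\subset P_f$ of An et al. (2017). It does not cover classifiers that may miss a constant fraction of $K$.
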